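# On Maintaining Linear Convergence Without Quantizer Memory: A Local Dichotomy for Smooth Full-Rank Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linearly convergent distributed algorithm can be run with a fixed number of bits per iteration if each message is encoded relative to a stored reference. The general theorem of Magnússon, Shokri-Ghadikolaei, and Li assumes that the first reference is known for free, and it maintains references of ever higher precision. We determine when this can be avoided. Our results hold near a fixed point, for master–worker algorithms whose update is smooth and has full rank in each node's message. If the fixed-point equation can be rewritten as a sum of terms that each involve one node, then no reference is needed. Otherwise, there are starting points at which every interactive randomized protocol needs $\Omega(\log(1/D))$ bits to improve a $D$-accurate estimate by a certain constant factor. From such points, a deterministic scheme that converges linearly at a fixed bit rate must store $\Omega(k)$ bits at iteration $k$, beyond the significant digits of its iterate. With bounded extra memory, it must send $\Omega(k^2)$ bits in $k$ iterations. All three orders are attained. The dichotomy holds for any number $N\ge2$ of nodes.

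## I. Introduction

Coarse quantization usually limits the accuracy of an iterative algorithm. Adaptive quantization, which goes back to Tsitsiklis and Luo [2], removes this limit. Magnússon, Shokri-Ghadikolaei, and Li [1] applied the idea to a general class of algorithms that converge with a factor $\sigma$ in some norm. With $b$ bits per coordinate and iteration, they obtain the factor $\sigma+K/(2^b-1)$. Their bit count depends on the initial error $D$ and the target error $\epsilon$ only through $D/\epsilon$.

This guarantee uses a second resource. Each quantization grid is centered at the previous quantized message, which we call the *reference*. Sender and receiver must both store it, and Assumption 2-b) of [1] supplies the first one at no cost. Later schemes likewise store message estimates [3] or quantization errors [4]. For averaging, modular and lattice quantizers avoid such storage [5], [6]. It is therefore natural to ask whether the general theorem of [1] also holds without references.

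We show that it does not. Among smooth full-rank updates, we identify exactly those for which it does locally. Our contributions, all under Assumption 1 below, are the following.

- *A dichotomy:* References can be dropped if and only if the fixed-point equation is additive across the nodes (Theorem 1). The lower bound places no limit on interaction, randomness, memory, or computation.
- *The price of a reference:* With $N$ nodes and $d$-dimensional messages, about $\frac12Nd\log(1/D)$ extra bits always suffice. A least-squares example needs almost that many (Theorem 2).
- *A bit–memory tradeoff:* For a non-additive update, there are starting points from which every deterministic linearly convergent scheme has a product of communication and extra memory of order at least $k^2$ (Theorem 3).

The main new statement is that *every* non-additive update is hard. Its proof builds on several earlier ideas. Abelson [8] bounded the number of smooth real-valued messages by the rank of a mixed Hessian; see [9] for recent algebraic versions. Ghadiri et al. [10] used discrepancy to prove bit lower bounds for high-precision inner products. Our two-party step combines these viewpoints through Hörmander's estimate [11].

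Two-party arguments do not suffice for three nodes. There we prove a smoothing inequality for vector-valued maps. In the scalar case, such inequalities are due to Christ [12], following Joly, Métivier, and Rauch [13] and Bourgain [14], and we borrow the local linearization used in [12], [14]. Our geometric step is a vector version of classical arguments on separable utilities [15] and webs. The conclusion resembles the Elekes–Szabó dichotomy in combinatorial geometry [16].

**Notations.** We fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^n$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the volume of a set. Logarithms are to base 2, and the Fourier transform of a function is $\hat f(\zeta)=\int f(t)e^{-\mathrm i\zeta\cdot t}dt$. We write $X\lesssim Y$ for $X=O(Y)$. Implied constants may depend on the fixed data of Assumption 1 and, in lower bounds, on the chosen point. They do not depend on the accuracies, the instance, or the protocol.

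## II. Algorithm Model: References and Additivity

We first describe the algorithms and protocols, and then give three examples.

### A. Distributed Iterative Algorithms

As in [1], a master and $N\ge2$ nodes run the iteration
$$x^{k+1}=A(c^k,x^k),\qquad c_i^k=C_i(x^k),\quad i=1,\dots,N,$$
where $x^k\in\mathbb R^n$ and $c_i^k\in\mathbb R^d$. The update $A$ is public, while $C_i$ is known only to node $i$. We write
$$F(c,x)=A(c,x)-x.$$

**Assumption 1.** Constants $\sigma\in(0,1)$ and $L_C$ are given. The map $A$ is $C^\infty$ near a point $(\bar c,\bar x)$ with $F(\bar c,\bar x)=0$. At this point:

a) each $\partial A/\partial c_i$ has rank $n$;

b) some linear map $H$ with $\|Hx\|_\infty\le L_C\|x\|$ satisfies $\|\partial_xA+(\partial_cA)H\|<\sigma$.

Part a) says that each node can move the update in every direction. Part b) ensures that there are convergent instances to consider. It follows from a) when $L_C$ is large enough.

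**Definition 1.** A *window* is a product $\mathcal U\times\mathcal V$ of an open cube centered at $\bar c$ and an open ball centered at $\bar x$. A *start* is a pair $(x^0,D)$ such that $\mathcal X=\{x:\|x-x^0\|\le2D\}$ lies in $\mathcal V$. An *instance* for this start is a map $C=(C_1,\dots,C_N):\mathcal X\to\mathcal U$ for which some $x^\star$ with $\|x^\star-x^0\|\le D$ satisfies
$$\|A(C(x),x)-x^\star\|\le\sigma\|x-x^\star\|,\qquad \|C(x)-C(x')\|_\infty\le L_C\|x-x'\|$$
for all $x,x'\in\mathcal X$.

This is a local form of $\sigma$-linear convergence as defined in [1]. Throughout, the window is any sufficiently small one.

In a *protocol*, the nodes broadcast bits interactively, using measurable rules and shared randomness, and the master outputs an estimate $\hat x$. The cost is the worst-case total number of bits. The master has no input, so its own broadcasts are determined by the transcript and the shared randomness. They are free, as in [1].

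Let $B(x^0,D,\epsilon)$ be the least cost of achieving $\|\hat x-x^\star\|\le\epsilon$ with probability at least $2/3$ on every instance. No reference is supplied.

**Definition 2.** The update is *additive* if, near $(\bar c,\bar x)$,
$$F(c,x)=J(c,x)\sum_{i=1}^N\psi_i(c_i,x)\tag{1}$$
for smooth $\mathbb R^n$-valued maps $\psi_i$ and a smooth invertible matrix $J$.

### B. Application: Distributed Learning and Optimization

*1) Data split by samples.* The gradient update $x-\gamma\sum_ic_i$ is additive. So is the Newton update, in which $c_i$ contains a local gradient and a local Hessian. The inverse of the summed Hessians goes into $J$.

*2) Features and labels held separately.* Let $N$ be even, $Nd\ge4$, and $n=1$. Half of the nodes hold the blocks of a feature vector $u\in\mathbb R^{Nd/2}$. The others hold the blocks of a label vector $v$. Gradient descent on $\frac12|xu-v|^2$ is
$$A((u,v),x)=x-\gamma\,u\cdot(xu-v).\tag{2}$$
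Take $\bar u=\bar v=(1,\dots,1)$, $\bar x=1$, and $\gamma=2/(Nd)$. Assumption 1 holds with $H=0$. We will see that this update is nearly the hardest possible.

*3) Three scalar messages.* Let
$$A(c,x)=c_1-c_2c_3-c_2^2,\qquad \bar c=(2,1,1),\quad\bar x=0.\tag{3}$$
If (1) held, then $(\partial_{c_2}A)/(\partial_{c_3}A)=2+c_3/c_2$ would be a function of $c_2$ times a function of $c_3$. It is not, so (3) is not additive.

## III. Maintaining Convergence Without a Reference

We begin with the quantizer used in our upper bounds, and then state the main results.

### A. Limited Communication Algorithms

A small sum of large vectors can be recovered from their residues. This idea is well known [5]–[7].

**Lemma 1.** Suppose that node $i$ holds $v_i\in\mathbb R^n$, that a bound $\|\sum_iv_i\|_\infty\le R$ is known, and that $2^b>2N$. With $nb$ bits from each node, the master can find $\sum_iv_i$ to within $2NR2^{-b}$ in every coordinate.

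*Proof.* Put $\Delta=4R2^{-b}$. Node $i$ rounds $v_i/\Delta$ to an integer vector and sends it modulo $2^b$. Each entry of the sum of these vectors has absolute value at most $2^b/4+N/2<2^{b-1}$, so its residue determines it. The rounding errors total at most $N\Delta/2$. ∎

### B. Main Result: The Dichotomy

**Theorem 1.** Suppose that Assumption 1 holds and the window is sufficiently small.

a) If $A$ is additive, there is a constant $K$ with the following property. For every start and every integer $b$ with $\alpha(b)=\sigma+K2^{-b}<1$, a deterministic scheme using $(d+n)b$ bits per node and iteration achieves
$$\|x^k-x^\star\|\le\alpha(b)^kD\qquad\text{for all }k.$$
It retains only $x^k$ and $k$ between iterations. In particular, $B(x^0,D,\epsilon)\lesssim1+\log(D/\epsilon)$ for $\epsilon\le D$.

b) If $A$ is not additive, there are $x^0\in\mathcal V$ and $\delta_0\in(0,1)$ such that
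$$B(x^0,D,\delta_0D)\ge\theta\log(1/D)-O(1)\qquad\text{as }D\to0.$$
Here $\theta=1$ if $N\ne3$, and $\theta=1/24$ if $N=3$.

Part a) is proved in Appendix A. In part b), the ratio $D/\epsilon$ is fixed, so the bit count of [1] stays bounded. The unbounded cost is therefore entirely due to the missing reference.

To prove b), we describe two ways in which additivity can fail. Split the coordinates of each message as $c_i=(a_i,z_i)$, where $z_i\in\mathbb R^n$ and $\partial F/\partial z_i$ is invertible. Put $y=(a_1,c_2,\dots,c_N)$. By the implicit function theorem, locally
$$F(c,x)=0\iff z_1=S(y,x),$$
and each $\partial S/\partial z_i$ with $i\ge2$ is invertible.

**Definition 3.** Let $(c,x)$ be a zero of $F$.

a) Let $I$ be a nonempty proper set of nodes. Let $w'$ and $w''$ range over the vectors of $\ker\partial_cF$ supported on $I$ and on its complement, respectively. The *cut rank* $\rho_I$ is the largest rank, over $\eta\in\mathbb R^n$, of the bilinear form $\eta\cdot\partial_c^2F[w',w'']$.

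b) Let $N=3$. Freeze $x,a_1,a_2,a_3$ and write the zero set as $t=G(u,v)$, where $(t,u,v)=(z_1,z_2,z_3)$. Both $(u,t)$ and $(v,t)$ are local coordinates on this surface. Express $\partial_uG$ in the first as $P(u,t)$, and $\partial_vG$ in the second as $Q(v,t)$. Now treat $u,v,t$ as independent and set
$$W_j(u,v,t)=(\partial_{t_j}Q)Q^{-1}-(\partial_{t_j}P)P^{-1}.$$
The point is *twisted* if, for some $j$, either $W_j$ or $\partial_vW_j$ is nonzero there.

**Proposition 1.** Under Assumption 1, if $A$ is not additive, then every neighborhood of $(\bar c,\bar x)$ contains a zero of $F$ that has a positive cut rank or, when $N=3$, is twisted.

*Proof.* See Appendix B. ∎

The second alternative is needed. In example (3), one side of every cut is a single scalar node, so all cut ranks vanish.

**Proposition 2.** Under Assumption 1, let $(c^0,x^0)$ be a zero of $F$ in the window. Suppose either that it has a cut rank $\theta\ge1$, or that $N=3$, it is twisted, and $\theta=1/24$. Then there are $D_1\in(0,1)$ and $K_1\ge1$ with the following property.

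For $D\le D_1$, let $\mathcal F_D$ be the set of instances $C(x)=c+H(x-x^0)$ for the start $(x^0,D_1)$ that satisfy $\|x^\star-x^0\|\le D$. Let $\delta\in(0,1]$. If a protocol of cost $B$ achieves $\|\hat x-x^\star\|\le\delta D$ with probability at least $p$ on every member of $\mathcal F_D$, then
$$p\le K_1\Big(\delta+\sqrt{2^B\,\delta^{-Nd}\,D^{\theta}}\Big).\tag{4}$$

*Proof.* See Appendices C and D. ∎

*Proof of Theorem 1-b).* Take the point given by Proposition 1. Members of $\mathcal F_D$ restrict to instances for the start $(x^0,D)$. Apply (4) with $p=2/3$ and $\delta=\delta_0=1/(3K_1)$. This gives $2^B\gtrsim D^{-\theta}$. ∎

### C. The Price of a Reference and Comparison to [1]

The direct way to start the scheme of [1] is to send $C(x^0)$ to precision of order $D$. This costs $Nd\log(1/D)+O(1)$ bits. Half of these digits are enough, and in the worst case little more can be saved.

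**Theorem 2.** Suppose that Assumption 1 holds and the window is sufficiently small.

a) For every start and every $\epsilon\le D$,
$$B(x^0,D,\epsilon)\le\frac{Nd-n}{2}\log\frac1D+O\Big(1+\log\frac D\epsilon\Big).$$

b) For the least-squares update (2), where $n=1$, there is $\delta_0\in(0,1)$ such that
$$B(\bar x,D,\delta_0D)\ge\frac{Nd-2}{2}\log\frac1D-O(1)\qquad\text{as }D\to0.$$

*Proof.* Part a) is proved in Appendix A. For b), cut the features from the labels. At $(\bar c,\bar x)$ we have $\partial_uF=-\gamma\mathbf 1^{\mathsf T}$ and $\partial_vF=\gamma\mathbf 1^{\mathsf T}$, and the mixed Hessian is $\gamma$ times the identity. Its restriction to $\mathbf 1^\perp\times\mathbf 1^\perp$ has rank $Nd/2-1$. Now apply (4) as above. ∎

Thus the cost in Theorem 1-b) is $\Theta(\log(1/D))$. For least squares, the leading coefficients of the two bounds differ by only $1/2$, whatever the values of $N$ and $d$.

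## IV. Memory Complexity

A scheme that forgets its references faces a new start at every iteration. We now turn this observation into a tradeoff.

### A. Memory Model

Fix a start $(x^0,D_0)$ and a factor $\alpha\in(0,1)$, and put $\epsilon_k=\alpha^kD_0$. We consider deterministic schemes that guarantee $\|x^k-x^\star\|\le\epsilon_k$ on every instance.

Apart from their inputs and the counter $k$, the parties jointly retain only a state $s^k$ between iterations. The master's part of $s^k$ determines $x^k$. Iteration $k$ is an arbitrary protocol of cost at most $b_k$, after which each party updates its part of the state. Put $B_k=\sum_{j<k}b_j$.

The scheme has *extra memory* $(\mu_k)$, a nondecreasing sequence, if every ball of radius $\epsilon_k$ contains the iterates of at most $2^{\mu_k}$ states reachable at time $k$. For example, an iterate on the grid $\epsilon_k\mathbb Z^n$ together with $m$ further bits gives $\mu_k=m+O(1)$. Information hidden in insignificant digits of the iterate counts as memory.

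### B. The Tradeoff

**Theorem 3.** Suppose that Assumption 1 holds and $A$ is not additive. Let $x^0$ be the point in Theorem 1-b), and let $D_0$ be sufficiently small. Every scheme as above satisfies
$$(B_k+k)(\mu_k+1)\gtrsim k^2$$
for all large $k$. Conversely, for $\alpha=(1+\sigma)/2$, one scheme has $b_k=O(1)$ and $\mu_k=O(k)$, and another has $B_k=O(k^2)$ and $\mu_k=O(1)$. Here the constants may also depend on $\alpha$ and $D_0$.

*Proof.* See Appendix E. ∎

By Theorem 1-a) and its proof, additive updates allow both $b_k$ and $\mu_k$ to stay bounded. Theorem 3 shows that no other update satisfying Assumption 1 allows this from all starts, however slow a linear rate we accept.

## V. Conclusions

For smooth full-rank updates near a fixed point, the references in [1] can be removed exactly when the fixed-point equation is additive. In all other cases, we found the worst-case order of both their initial cost and their storage. Our constants depend on the update and the dimensions, and we have not optimized the exponent $1/24$. Nonsmooth updates remain open, as do updates in which a node influences only some directions, which is typical on sparse graphs.

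## Appendix A: Proof of Theorems 1-a) and 2-a)

Suppose that $\|x-x^\star\|\le r\le D$, and let $c=C(x)$. Then $\|F(c,x)\|\le2r$. In both schemes the master computes an estimate $\hat F$ of $F(c,x)$. It rounds $x+\hat F$ to the grid $2^{-b}r\mathbb Z^n$ to obtain the next iterate $x^+$. Hence
$$\|x^+-x^\star\|\le\sigma r+\|\hat F-F(c,x)\|+O(2^{-b}r).\tag{5}$$

**Theorem 1-a).** By (1), $\|\sum_i\psi_i(c_i,x)\|_\infty\lesssim r$. Lemma 1 gives the master this sum with error $O(2^{-b}r)$. Each node also quantizes $c_i$ on a fixed grid in its cube, using $db$ bits. This determines $J(c,x)$ with error $O(2^{-b})$.

The product of the two estimates satisfies $\|\hat F-F\|\lesssim2^{-b}r$. So (5) is at most $\alpha(b)r$ for a constant $K\ge2N$, and $\alpha(b)<1$ ensures $2^b>2N$. Induction with $r=\alpha(b)^kD$ finishes the proof.

**Theorem 2-a).** Fix a small $\eta\in(0,1)$. The nodes announce the point $\hat y$ of the grid $\eta\sqrt r\,\mathbb Z^{Nd-n}$ nearest to $y$. Everyone forms the point $\hat c$ with coordinates $\hat y$ and $\hat z_1=S(\hat y,x)$, so that $F(\hat c,x)=0$.

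Since $\partial F/\partial z_1$ is invertible, $|z_1-S(y,x)|\lesssim r$. Therefore $|c-\hat c|\lesssim\eta\sqrt r+r$, and Taylor's theorem gives
$$F(c,x)=\sum_i\partial_{c_i}F(\hat c,x)(c_i-\hat c_i)+O(\eta^2r+r^2).$$
Node $i$ knows the $i$th summand, and the sum is $O(r)$. Lemma 1 yields
$$\|\hat F-F\|\lesssim(\eta^2+r+2^{-b})r.$$
These constants hold on a fixed neighborhood of $(\bar c,\bar x)$. Choose $\eta$, $2^{-b}$, and the window small enough that (5) is at most $\alpha r$, where $\alpha=(1+\sigma)/2$. Iterate with $r_k=\alpha^kD$.

Announcing $\hat y^0$ costs $\frac{Nd-n}{2}\log(1/D)+O(1)$ bits. Afterwards,
$$\|y^{k+1}-\hat y^k\|_\infty\le2L_Cr_k+\eta\sqrt{r_k}\lesssim\sqrt{r_{k+1}}.$$
Given $\hat y^k$, there are thus $O(1)$ possibilities for $\hat y^{k+1}$, so each later iteration costs $O(1)$ bits. Finally, $O(1+\log(D/\epsilon))$ iterations suffice. ∎

## Appendix B: Proof of Proposition 1

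We first express the cut rank through $S$. We may assume that $1\in I$. Write $y=(y',y'')$, where $y'$ is held inside $I$ and $y''$ outside it.

In the coordinates $(z_1,y',y'')$, the vectors in Definition 3-a) are $w'=(S_{y'}e',e',0)$ with $e'$ arbitrary, and $w''=(0,0,e'')$ with $S_{y''}e''=0$. Differentiating $F=0$ twice along the graph of $S$ gives
$$\partial_c^2F[w',w'']=-(\partial_{z_1}F)\,S_{y'y''}[e',e''].\tag{6}$$

Now suppose that, near $(\bar c,\bar x)$, all cut ranks vanish and no point is twisted. We prove (1). All constructions below are local and smooth in the parameter $x$, which we suppress.

It suffices to find a map $\Psi=\sum_i\psi_i(c_i)$ that has the same zeros as $F$ and has $\partial_{z_1}\Psi$ invertible. Hadamard's lemma then gives $F=J\Psi$, and differentiation in $z_1$ shows that $J$ is invertible.

**Step 1: Two observations.** By (6), each $y'$-derivative of the surjective matrix $S_{y''}$ vanishes on $\ker S_{y''}$. It therefore equals $LS_{y''}$ for a smooth matrix $L$. For fixed $e''$, the vector $S_{y''}e''$ then solves a homogeneous linear differential equation along every line in $y'$. Hence
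$$\ker S_{y''}\ \text{ does not depend on }y'.\tag{7}$$

Next, write $w=(c_2,\dots,c_N)$. Suppose that a submersion $\Phi(w)$ into $\mathbb R^n$ satisfies $\ker d\Phi=\ker S_w$ for all $a_1$. Using $\Phi$ as part of a coordinate system shows that $S=\Theta(a_1,\Phi(w))$, where $\Theta(a_1,\cdot)$ is a local diffeomorphism. Inverting it gives
$$F=0\iff\chi_1(c_1)=\Phi(w),\qquad\partial_{z_1}\chi_1\text{ invertible}.\tag{8}$$

**Step 2: $N=2$.** By (7) with $I=\{1\}$, we may take $\Phi(w)=S(\bar a_1,w)$ in (8). This gives the required $\Psi$.

**Step 3: $N=3$.** The same choice of $\Phi$ shows that replacing $c_1$ by $(\bar a_1,\chi_1(c_1))$ does not affect whether $F=0$. By symmetry, the other two nodes have such maps too. With $G$ taken at $a_i=\bar a_i$, we obtain
$$F=0\iff\chi_1(c_1)=G(\chi_2(c_2),\chi_3(c_3)).$$

Both $W_j$ and $\partial_vW_j$ vanish on the surface $t=G(u,v)$. The latter depends only on $(v,t)$, so it vanishes identically. Then $W_j$ depends only on $(u,t)$, so it too vanishes identically.

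Put $E(t)=P(\bar u,t)$. Since $W_j=0$, both $P$ and $Q$ solve $\partial_{t_j}X=(\partial_{t_j}E)E^{-1}X$. Thus $E^{-1}P$ depends only on $u$, and $E^{-1}Q$ only on $v$.

The pullback under $G$ of the vector-valued form $\omega=E(t)^{-1}dt$ is therefore
$$(E^{-1}P)(u)\,du+(E^{-1}Q)(v)\,dv.$$
Its exterior derivative has no $du\wedge dv$ terms. Since $\partial_uG$ and $\partial_vG$ are invertible, this forces $d\omega=0$. So $\omega=d\phi_1$ for a local diffeomorphism $\phi_1$, and $\phi_1(G(u,v))=\phi_2(u)+\phi_3(v)$ for some $\phi_2,\phi_3$. Take
$$\Psi=\phi_1\circ\chi_1-\phi_2\circ\chi_2-\phi_3\circ\chi_3.$$

**Step 4: $N\ge4$.** For $j,l\ge2$, put
$$S_j=\partial_{c_j}S,\qquad Z_j=\partial_{z_j}S,\qquad T_{jl}=Z_j^{-1}S_l.$$
For $j\ne l$, the matrix $(T_{jj},T_{jl})$ is the unique one with the same kernel as $(S_j,S_l)$ and with the identity as its $z_j$-block. By (7), applied to the complement of $\{j,l\}$, it depends only on $(c_j,c_l)$. There are at least two choices of $l$, so $T_{jj}$ depends only on $c_j$.

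For $j\ge3$, let $\omega_j(c_j)=T_{2j}(\bar c_2,c_j)$, and let $Y_j$ be its invertible $z_j$-block. For $j,l\ge3$, the identity $T_{jl}=Y_j^{-1}\omega_l$ holds at $c_2=\bar c_2$, and hence everywhere. With $E=Z_3Y_3^{-1}$, we get $S_l=E\omega_l$ for all $l\ge3$. Moreover,
$$\omega_2:=E^{-1}S_2=Y_3T_{32}=Y_4T_{42}$$
depends only on $c_2$.

For fixed $a_1$, we have shown that $dS=E\omega$, where $\omega=\sum_{j\ge2}\omega_j\,dc_j$. Then $0=dE\wedge\omega+E\,d\omega$, so $d\omega$ vanishes on pairs of vectors in $\ker\omega$.

Take two vectors supported on node $j\ge2$. Complete the first to a vector of $\ker\omega$ using a node $l$, and the second using a node $m$, where $j,l,m\ge2$ are distinct. Only the $j$th summand of $d\omega$ contributes on this pair. So each $\omega_j\,dc_j$ is closed and equals some $d\psi_j$. Apply (8) with $\Phi=\sum_{j\ge2}\psi_j$. ∎

## Appendix C: Two Fourier Estimates

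The first estimate is Hörmander's [11], in its standard form for phases of a given rank.

**Lemma 2.** Let $\Phi(s,t)$ be smooth and real, and let $\partial_s\partial_t\Phi$ have rank $m$ at $(s^0,t^0)$. For sufficiently small neighborhoods $\mathcal P$ of $s^0$ and $\mathcal Q$ of $t^0$, and all $\lambda\ge1$,
$$\int_{\mathcal P}\Big|\int_{\mathcal Q}e^{\mathrm i\lambda\Phi(s,t)}g(t)\,dt\Big|^2ds\lesssim\lambda^{-m}\|g\|_{L^2}^2.$$

*Proof.* Choose $m$ coordinates $s'$ and $m$ coordinates $t'$ that give an invertible minor, and freeze the others. On small cubes, the difference of the phases at $t'$ and $\tilde t'$ has $s'$-gradient $\gtrsim|t'-\tilde t'|$. All its $s'$-derivatives are $O(|t'-\tilde t'|)$. Both bounds are uniform in the frozen variables.

Insert a smooth cutoff in $s'$, expand the square, and integrate by parts $m+1$ times. The resulting kernel is $O((1+\lambda|t'-\tilde t'|)^{-m-1})$, so Schur's test gives the factor $\lambda^{-m}$. Finish by applying Cauchy–Schwarz in the frozen $t$-variables and integrating over the frozen $s$-variables. ∎

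**Lemma 3.** Let $(u^0,v^0,t^0)$ be a twisted point of $t=G(u,v)$. There are cubes $\mathcal I,\mathcal J$ centered at $u^0,v^0$, and a ball $\Xi$ centered at a unit vector $\xi_0$, with the following property. If $f,g$ are measurable, bounded by 1, and supported in $\mathcal I,\mathcal J$, then for $\lambda\ge1$,
$$\int_{\lambda\Xi}\Big|\iint f(u)g(v)e^{-\mathrm i\zeta\cdot G(u,v)}du\,dv\Big|^2d\zeta\lesssim\lambda^{-1/12}.$$

*Proof.* For some $j$, either $W_jQ$ or $\partial_v(W_jQ)$ is nonzero at the point. Choose a unit vector $\xi_0$ and an index $l$ such that
$$\kappa(u,v,t,\xi)=(\xi^{\mathsf T}W_jQ)_l,$$
or one of its first partial derivatives in $v$, is nonzero at $(u^0,v^0,t^0,\xi_0)$. Fix cubes $\mathcal I',\mathcal J',\mathcal T$ and a ball $\Xi'$ with these centers, on whose product that quantity stays away from zero. Uniformly in $u,t,\xi$ and $\eta>0$,
$$|\{v\in\mathcal J':|\kappa|<\eta\}|\lesssim\eta.\tag{9}$$

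Let $\Xi$ have half the radius of $\Xi'$. Take $\mathcal I,\mathcal J$ so small that their doubles lie in $\mathcal I',\mathcal J'$, and that $G$ maps the product of the doubles into $\mathcal T$. We may assume that $\lambda$ is large. Put
$$h=\lambda^{-3/4},\qquad\eta=\lambda^{-1/12}.$$

Let $\Gamma$ have Fourier transform $\chi(\zeta/\lambda)$, where $\chi$ is smooth and $1_\Xi\le\chi\le1_{\Xi'}$. Let $\nu$ be the image under $G$ of the measure $f(u)g(v)\,du\,dv$. By Plancherel's theorem, it suffices to bound $\|\Gamma*\nu\|_{L^2}^2$.

**Step 1: Linearization.** Let $f_u$ be the restriction of $f$ to $u+[0,h]^n$, so that $f=h^{-n}\int f_u\,du$. Define $g_v$ likewise. Let $\nu_{u,v}$ be the image of $f_u\otimes g_v$ under the first-order Taylor polynomial of $G$ at $(u,v)$. Put
$$\tilde\nu=h^{-2n}\iint\nu_{u,v}\,du\,dv.$$
Linearization moves each image point by $O(h^2)$, and $\lambda h^2\le1$. Hence
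$$|\Gamma*(\nu-\tilde\nu)(t)|\lesssim\lambda h^2\iint_{\mathcal I\times\mathcal J}\frac{\lambda^n\,du\,dv}{(1+\lambda|t-G(u,v)|)^{n+1}}.$$
The image under $G$ of volume on $\mathcal I\times\mathcal J$ has a bounded, compactly supported density. By Young's inequality, the left side therefore has $L^2$ norm $O(\lambda h^2)=O(\lambda^{-1/2})$.

**Step 2: Grouping by the value of $G$.** Changing variables from $(u,v)$ to $(u,t)$ gives
$$\tilde\nu=h^{-2n}\int_{\mathcal T}\nu_t\,dt,\qquad\nu_t=\int\nu_{u,v(u,t)}\,|\det\partial_tv|\,du.$$
Each $\nu_t$ has bounded total variation and is supported within $O(h)$ of $t$.

If $|t-t'|$ exceeds a large multiple of $h$, then $\langle\Gamma*\nu_t,\Gamma*\nu_{t'}\rangle$ decays faster than every power of $\lambda$, because $\lambda h=\lambda^{1/4}$. For the other pairs, bound the inner product by the mean of the two squared norms. This gives
$$\|\Gamma*\tilde\nu\|_{L^2}^2\lesssim\lambda^{-1}+h^{-3n}\int_{\mathcal T}\int_{\lambda\Xi'}|\hat\nu_t(\zeta)|^2d\zeta\,dt.\tag{10}$$

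For $t=G(u,v)$, we have $|\hat\nu_{u,v}(\zeta)|=|\hat f_u(P^{\mathsf T}\zeta)|\,|\hat g_v(Q^{\mathsf T}\zeta)|$. Apply Cauchy–Schwarz, and change variables from $u$ to $v$ in the second factor:
$$|\hat\nu_t(\zeta)|^2\lesssim\int_{\mathcal I'}|\hat f_u(P(u,t)^{\mathsf T}\zeta)|^2du\int_{\mathcal J'}|\hat g_v(Q(v,t)^{\mathsf T}\zeta)|^2dv.$$
The variables $u,v,t$ are now independent.

Substitute $w=P(u,t)^{\mathsf T}\zeta$ and use $\int|\hat f_u(w)|^2dw\lesssim h^n$. The last term of (10) is then $\lesssim h^{-2n}\sup_{u,w}\Sigma(u,w)$, where
$$\Sigma(u,w)=\iint|\hat g_v(\beta)|^2dt\,dv,\qquad\beta^{\mathsf T}=w^{\mathsf T}P(u,t)^{-1}Q(v,t).$$
Here $|w|\lesssim\lambda$. The integral is over those $(v,t)\in\mathcal J'\times\mathcal T$ for which $\xi=\lambda^{-1}P(u,t)^{-\mathsf T}w$ lies in $\Xi'$.

**Step 3: Using the twist.** Differentiation gives
$$\partial_{t_j}\beta_l=\lambda\kappa,\qquad\partial_{t_j}^2\beta_l=O(\lambda).$$
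By (9) and $|\hat g_v|\le h^n$, the region where $|\kappa|<\eta$ contributes $O(\eta h^{2n})$ to $\Sigma$.

For the remaining region, fix $v$ and all coordinates of $t$ except $t_j$. Divide the range of $t_j$ into $O(1/\eta)$ intervals, so short that $|\partial_{t_j}\beta_l|\ge\lambda\eta/2$ on each interval that meets this region.

Cauchy–Schwarz in the coordinates other than $l$, followed by Plancherel's theorem in coordinate $l$, gives
$$\int_{\mathbb R}\ \sup_{\beta:\,\beta_l=s}|\hat g_v(\beta)|^2\,ds\lesssim h^{n-1}\|g_v\|_{L^2}^2\le h^{2n-1}.$$
On each of the intervals above, $\beta_l$ is monotone, so the interval contributes $O(h^{2n-1}/(\lambda\eta))$. Altogether,
$$\Sigma\lesssim h^{2n}\Big(\eta+\frac1{\lambda h\eta^2}\Big)=2h^{2n}\lambda^{-1/12}.$$
Together with Step 1 and (10), this proves the lemma. ∎

## Appendix D: Proof of Proposition 2

Write $z=z_1$ and $S(y)=S(y,x^0)$. We draw inputs close to the surface $z=S(y)$ and show that a short protocol cannot estimate their offset from it.

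**Step 1: The frequencies.** In the cut-rank case, use the coordinates of (6). There is a unit vector $\xi_0$ such that $\xi_0\cdot S_{y'y''}$, restricted to $e''\in\ker S_{y''}$, has rank $\theta$ at $y^0$. Since $S_{y''}$ has rank $n$, the mixed Hessian of $\xi\cdot S(y',y'')$ between $(y',\xi)$ and $y''$ has rank $n+\theta$.

Apply Lemma 2 and substitute $\zeta=\lambda\xi$. We obtain a box $\mathcal Y=\mathcal Y'\times\mathcal Y''$ around $y^0$ and a ball $\Xi$ centered at $\xi_0$ such that
$$\int_{\mathcal Y'}\int_{\lambda\Xi}\Big|\int_{\mathcal Y''}e^{-\mathrm i\zeta\cdot S(y)}g(y'')\,dy''\Big|^2d\zeta\,dy'\lesssim\lambda^{-\theta}\|g\|_{L^2}^2.\tag{11}$$

In the twisted case, freeze $a_1,a_2,a_3$ and identify $y$ with $(u,v)$. Take $\mathcal Y=\mathcal I\times\mathcal J$, $\xi_0$, and $\Xi$ from Lemma 3.

Both estimates remain true when these sets are shrunk. Write the radius of $\Xi$ as $1/R$, with $R\ge1$.

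**Step 2: The inputs.** Let $z=\tilde S(y,x)$ be the local solution of $F(c+H(x-x^0),x)=0$. Then $\tilde S(y,x^0)=S(y)$.

The strict inequality in Assumption 1-b) holds throughout the window. Hence $\partial_x\tilde S$ is invertible. Also, for $c$ near $c^0$, the map $x\mapsto A(c+H(x-x^0),x)$ is $\sigma$-Lipschitz on a fixed ball around $x^0$.

After shrinking $\mathcal Y$, we can therefore choose $D_1,\tau_0>0$ as follows. Whenever $D\le D_1$, $y\in\mathcal Y$, and $|\tau|\le\tau_0$, the input with
$$z=S(y)+D\tau$$
defines a member of $\mathcal F_D$, and its fixed point satisfies
$$D\tau=\tilde S(y,x^\star)-\tilde S(y,x^0).\tag{12}$$
Let $\mathcal Z$ be a fixed bounded box containing all these $z$.

Draw $y$ uniformly from $\mathcal Y$. Independently, draw $\tau$ from a Schwartz density $\varphi$ such that $\varphi(0)>0$ and $\hat\varphi$ is supported in the unit ball. For example, take the normalized squared modulus of the Fourier transform of a nonnegative smooth bump of radius $1/2$.

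The event $|\tau|\le\tau_0$ has a constant probability $p_0>0$. Fix the shared randomness so that this event and success occur together with probability at least $p_0p$. Where a node's rule is undefined, let it send zero.

**Step 3: Estimating $\tau$.** After the protocol, let the nodes announce $y$ to precision $\delta$, giving a point $\hat y\in\mathcal Y$. There are now
$$\Lambda\lesssim2^B\delta^{-Nd}$$
possible transcripts. They partition $\mathcal Z\times\mathcal Y$ into sets that are products across the nodes.

Set $\hat\tau=(\tilde S(\hat y,\hat x)-\tilde S(\hat y,x^0))/D$ if $\|\hat x-x^0\|\le2D$, and $\hat\tau=0$ otherwise. This is a function of the transcript. On success, (12) and the bounded first and second derivatives of $\tilde S$ give $|\hat\tau-\tau|\le K_2\delta$ for a constant $K_2$.

**Step 4: Fourier coefficients of the error.** Put $\vartheta=R\,\xi_0\cdot(\tau-\hat\tau)$. For integers $j\ge1$, let
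$$e_j=\mathbb E\big[1_{\{z\in\mathcal Z\}}e^{\mathrm ij\vartheta}\big].$$
Define
$$\lambda=jR/D,\qquad k_j(t)=D^{-n}\varphi(t/D)e^{\mathrm i\lambda\xi_0\cdot t}.$$
The function $\hat k_j$ is bounded by 1. It is supported within distance $1/D\le\lambda/R$ of $\lambda\xi_0$, and hence in $\lambda\Xi$. If $\mathcal R_\ell$ is the set of inputs with transcript $\ell$, then
$$|e_j|\lesssim\sum_\ell\Big|\int_{\mathcal R_\ell}k_j(z-S(y))\,dz\,dy\Big|.\tag{13}$$

In the cut-rank case, write $\mathcal R_\ell=\mathcal P_\ell\times\mathcal Q_\ell$ in the variables $(z,y')$ and $y''$. By Plancherel's theorem in $z$ and (11), the function
$$(z,y')\mapsto\int_{\mathcal Q_\ell}k_j(z-S(y))\,dy''$$
has $L^2$ norm $\lesssim D^{\theta/2}|\mathcal Q_\ell|^{1/2}$. So the $\ell$th term of (13) is $\lesssim D^{\theta/2}|\mathcal R_\ell|^{1/2}$. The volumes $|\mathcal R_\ell|$ have a bounded sum, and Cauchy–Schwarz gives
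$$|e_j|\lesssim\sqrt{\Lambda D^\theta}.\tag{14}$$

In the twisted case, $\mathcal R_\ell$ is a product of three sets in the variables $z,u,v$. Apply Lemma 3 to the indicators of the last two. Plancherel's theorem and Cauchy–Schwarz in $z$ bound each term of (13) by $O(D^{1/24})$. Thus $|e_j|\lesssim\min\{1,\Lambda D^\theta\}$, and (14) holds again. In both cases the bound is uniform in $j$.

**Step 5: Conclusion.** Let $m=\lfloor1/(RK_2\delta)\rfloor$. If $m=0$, then (4) is trivial for large $K_1$. Otherwise, success implies $|\vartheta|\le1/m$, and so
$$\Big|\frac1m\sum_{j=0}^{m-1}e^{\mathrm ij\vartheta}\Big|^2\ge\cos^2(1)>\frac14.$$
Multiply the left side by $1_{\{z\in\mathcal Z\}}$, expand the square, and take expectations. By (14),
$$\frac{p_0p}{4}\le\frac1m+\sup_{j\ge1}|e_j|\lesssim\delta+\sqrt{2^B\delta^{-Nd}D^\theta}.$$
This proves (4). ∎

## Appendix E: Proof of Theorem 3

We split the run into blocks and guess the state at the start of a block, as in the communication–space tradeoffs of [17].

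Take $D_0\le D_1$, fix $j\le k$, and put $D=\epsilon_j$. Every member of $\mathcal F_D$ restricts to an instance for the start $(x^0,D_0)$. On such an instance, $\|x^j-x^0\|\le2D$. A ball of radius $2D$ is covered by $O(1)$ balls of radius $D$. So $s^j$ lies in a fixed set of at most $K_32^{\mu_k}$ states, for a constant $K_3\ge1$.

Choose one of these states uniformly with shared randomness, and run iterations $j,\dots,j+m-1$ from it. This protocol costs at most $B_{j+m}-B_j$. It has error at most $\alpha^mD$ whenever the guess is right. By (4),
$$\frac{2^{-\mu_k}}{K_3}\le K_1\Big(\alpha^m+\sqrt{2^{B_{j+m}-B_j}\,\alpha^{-mNd}\,\epsilon_j^\theta}\Big).$$

Let $m$ be the least integer with $K_1\alpha^m\le2^{-\mu_k}/(2K_3)$. Then $1\le m\lesssim\mu_k+1$, and rearranging gives
$$B_{j+m}-B_j\ge\theta j\log(1/\alpha)-O(\mu_k+1).\tag{15}$$

Fix a small constant $\eta>0$. If $\mu_k+1\ge\eta k$, the claim is immediate. Otherwise $m\le k/4$, and the right side of (15) is $\gtrsim k$ for all $j\ge k/2$. There are $\gtrsim k/m$ disjoint blocks of $m$ iterations between times $k/2$ and $k$. Summing over them gives $B_k\gtrsim k^2/(\mu_k+1)$.

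For the converse, use the scheme of Theorem 2-a). Its iterates lie on grids with mesh proportional to $\epsilon_k$, and $\hat y^k$ has a description of $O(k)$ bits. Storing $\hat y^k$ gives $b_k=O(1)$ and $\mu_k=O(k)$. Announcing it afresh in each iteration gives $B_k=O(k^2)$ and $\mu_k=O(1)$. ∎
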